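# THE LIMITS OF FLOW-DISENTANGLED FEATURE IMPORTANCE UNDER GENERAL LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature importance scores should account for the signal that a predictor uses. Under $\ell_2$ loss with independent features, the Efron–Stein inequality guarantees that they sum to at least the explained variance. Flow-Disentangled Feature Importance (FDFI) carries these scores over to general losses, and we determine how much of the guarantee survives. We study Bayes predictors with real-valued predictions, strictly convex conditional risks, and exactly independent latent features. For every such loss, the worst ratio of explained risk to total latent FDFI, over all dimensions, equals a two-point constant $K$ of the loss up to universal factors. For leave-one-covariate-out importance, the ratio lies between orders $K$ and $K\log(2+K)$, and both orders occur. In particular, we characterize the $\Phi$-entropies with continuous $\Phi''>0$ that tensorize up to a constant. Cross-entropy and Poisson deviance lie exactly on the boundary of their power families. The exponential, Gamma, pseudo-Huber and log-cosh losses admit no dimension-free guarantee, even for independent Gaussian features.

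## 1 INTRODUCTION

An importance measure can mislead by giving small scores to all features of an informative model. Correlation is the familiar cause, since dependent features can stand in for one another. Disentangled Feature Importance (DFI) removes this cause by scoring independent latent coordinates (Du et al., 2025). Under $\ell_2$ loss, its latent scores sum to at least the explained variance.

Chen et al. (2026) introduced FDFI, which learns the latent coordinates by flow matching and allows any differentiable loss. The variance decomposition behind DFI is then unavailable. It is therefore unclear whether independence still prevents the signal from disappearing from the scores.

We answer this question for strictly convex risks of a real-valued prediction. For some losses, the scores always retain a fixed share of the explained risk. For others, including smooth convex losses in common use, the share can be arbitrarily small. The failure occurs at the population level with the identity as the flow map, so neither more data nor a more accurate flow removes it.

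### 1.1 SUMMARY OF CONTRIBUTIONS

**A lower bound and a matching guarantee.** We define a constant $K$ from mixtures of two label distributions. With Gaussian features, the ratio of explained risk to total FDFI can be of order $K$. It is never of larger order, for any independent latent features in any dimension (Theorem 3.1).

**A sharp comparison with refitting.** Leave-One-Covariate-Out (LOCO) importance has a dimension-free guarantee for the same losses. Its constant can be worse by a factor of order $\log(2+K)$, and by no more (Theorem 3.2).

**Explicit criteria.** We locate the threshold in two power families of Bregman losses (Corollary 4.1). For location losses $\psi(y-a)$ with strictly convex $\psi\in C^2$, we show that $K$ has the order of $\sup\psi''/\inf\psi''$ (Corollary 4.2).

### 1.2 RELATED WORK

**Importance under general losses.** LOCO was developed by Lei et al. (2018), and Williamson et al. (2023) give inference for general predictiveness measures. Fort et al. (2016) and Fissler & Pesenti (2023) define sensitivity indices from general scoring functions. Chen et al. (2026, Theorem 2.1) bound the difference between the refitting and resampling scores of one feature. We compare the sum of either score with the explained risk.

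**Tensorization.** The $\ell_2$ guarantee is due to Efron & Stein (1981) and Steele (1986). For a Bregman loss with generator $\Phi$, the explained risk is a $\Phi$-entropy, and the LOCO guarantee is called tensorization. The closest earlier result states that, for $\Phi''>0$, tensorization holds with constant one exactly when $1/\Phi''$ is concave (Latała & Oleszkiewicz, 2000; see also Chafaï, 2004; Boucheron et al., 2005). Recent work linking $\Phi$-Sobolev inequalities to Bayes risks also assumes this concavity (Li & Zadik, 2026). Our criterion allows any constant and does not require a Bregman loss.

## 2 PRELIMINARIES

### 2.1 IMPORTANCE MEASURES AND EXPLAINED RISK

Predictions take values in an open interval $\mathbb A\subseteq\mathbb R$. For a label distribution $P$, let $R_P(a)=\mathbb E_P[\ell(Y,a)]$.

**Assumption A1** (Convex risks). *The class $\mathcal P$ of label distributions is convex. For each $P\in\mathcal P$, the risk $R_P$ is finite and strictly convex on $\mathbb A$ and has a minimizer $a_P$. The set $\mathbb A_0=\{a_P:P\in\mathcal P\}$ has more than one point.*

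Differentiability is not required. The *regret* is $\rho_P(a)=R_P(a)-R_P(a_P)$.

A *model* is a pair $(Z,Y)$ in which $Z=(Z_1,\dots,Z_d)$ has independent coordinates and the conditional law $P_z$ of $Y$ given $Z=z$ belongs to $\mathcal P$. We write $\rho_z=\rho_{P_z}$ and require $\mathbb E\rho_Z(a)<\infty$ for all $a$. In FDFI, $Z=T(X)$ for an invertible flow map $T$.

The Bayes predictor is $f(z)=a_{P_z}$. Its gain over the best constant prediction is the *explained risk*
$$S=\min_a\mathbb E\rho_Z(a).$$
The minimum exists, by monotone convergence applied to the one-sided derivatives.

Let $Z^{(j)}$ be $Z$ with coordinate $j$ resampled independently, and let $f_{-j}(Z_{-j})$ minimize $\mathbb E[\rho_Z(a)\mid Z_{-j}]$. The latent FDFI and LOCO scores are
$$\phi_j^{\rm FDFI}=\tfrac12\mathbb E\rho_Z(f(Z^{(j)})),\qquad \phi_j^{\rm LOCO}=\mathbb E\rho_Z(f_{-j}(Z_{-j})).$$
Optimality of $f_{-j}$ gives $\phi_j^{\rm LOCO}\le2\phi_j^{\rm FDFI}$. We study
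$$C^{\rm FDFI}=\sup\frac{S}{\sum_j\phi_j^{\rm FDFI}},\qquad C^{\rm LOCO}=\sup\frac{S}{\sum_j\phi_j^{\rm LOCO}},$$
where the suprema run over all dimensions and models. Thus $1/C^{\rm FDFI}$ is the share of the signal that FDFI is guaranteed to report. We use $0/0=0$ and $c/0=\infty$ for $c>0$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 2.2 THE TWO-POINT CONSTANT

For $P,Q\in\mathcal P$, define
$$J_p(P,Q)=\min_a\{p\rho_P(a)+(1-p)\rho_Q(a)\},\qquad \Delta(P,Q)=\rho_P(a_Q)+\rho_Q(a_P).$$
The first is the explained risk in a population with two groups. The second is the cost of exchanging their predictions.

A change of prediction may be cheaper when it is made through intermediate laws. For $a,b\in\mathbb A_0$, we therefore set
$$\operatorname{dist}(a,b)=\inf\sum_{i=1}^k\sqrt{\Delta(P^{i-1},P^i)},$$
where the infimum runs over finite chains in $\mathcal P$ with $a_{P^0}=a$ and $a_{P^k}=b$. The *two-point constant* is
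$$K=\sup_{P,Q\in\mathcal P,\ 0<p\le1/2}\ \frac{J_p(P,Q)}{p\log(e/p)\operatorname{dist}(a_P,a_Q)^2}.\tag{1}$$
It depends only on the loss and $\mathcal P$.

## 3 SHARP BOUNDS ON TOTAL IMPORTANCE

### 3.1 FLOW-DISENTANGLED IMPORTANCE

**Theorem 3.1** (Optimal constant for FDFI). *Under Assumption A1,*
$$K/39\le C^{\rm FDFI}\lesssim K.$$
*The lower bound, including the case $K=\infty$, already holds over models with $Z\sim\mathcal N_d(0,I)$.*

The lower bound places $P$ on a region of probability about $p$ and $Q$ on a region of constant probability. A thin layer between them follows a nearly shortest chain. Resampling registers only this layer. The conditional law can be taken to depend smoothly on the features (Appendix C.1).

Both bounds also apply to the scores attributed to the original features. If $X\sim\mathcal N_d(0,I)$, flow matching with independent endpoints gives $T=\mathrm{id}$, so the original and latent scores coincide. In general, suppose that every column of $\nabla T^{-1}$ has squared norm at least $\gamma>0$ everywhere. The attribution rule of Chen et al. (2026, Eq. 4) then gives $\sum_l\phi_{X_l}^{\rm FDFI}\ge\gamma\sum_j\phi_j^{\rm FDFI}\gtrsim\gamma S/K$.

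### 3.2 LEAVE-ONE-COVARIATE-OUT IMPORTANCE

**Theorem 3.2** (Optimal range for LOCO). *Under Assumption A1,*
$$K/78\le C^{\rm LOCO}\lesssim K\log(2+K).$$
*There is a family of losses with $K\to\infty$ and $C^{\rm LOCO}\asymp K$. There is another, with three labels, for which $K\to\infty$ and $C^{\rm LOCO}\asymp K\log K$.*

Refitting therefore rescues no loss for which FDFI fails, and its guarantee can be worse by an unbounded factor.

### 3.3 A COMMON UPPER BOUND

Both upper bounds follow from one inequality. Below, $U$ denotes auxiliary randomness independent of $Z$.

**Proposition 3.3** (Replacement inequality). *Suppose Assumption A1 holds and $K<\infty$. For every model and all predictors $f_j=f_j(Z_{-j},U)\in\mathbb A_0$,*
$$S\lesssim K\sum_{j=1}^d\mathbb E\big[\rho_Z(f_j)+\operatorname{dist}(f(Z),f_j)^2\big].$$

The difficulty is the logarithm in (1). Removing it calls for a log-Sobolev inequality, but squared differences under resampling do not control entropy when a coordinate has rare values. The usual modified inequality (Ledoux, 1997) adds a term for large relative jumps, averaged over the whole space. For a general loss, two laws with the same Bayes prediction can have very different regrets. We therefore need to compare the logarithm with the jumps starting at the same point.

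**Lemma 3.4** (Localized log-Sobolev inequality). *Let $Z$ have independent coordinates. Let $G=G(Z)$ and $G_j=G_j(Z_{-j},U)$ be square integrable and bounded below by a positive constant. Put*
$$\tau_j=\log(G/G_j),\qquad D=\sum_j\mathbb E[\tau_j\mathbb 1_{\{\tau_j\ge1\}}\mid Z].$$
*Then*
$$\mathbb E\Big[G^2\Big(\log\frac{G^2}{\mathbb EG^2}-4D\Big)_+\Big]\lesssim\mathbb EG^2+\sum_j\mathbb E(G-G_j)^2.$$

Because of the positive part, large jumps in one region cannot compensate for their absence in another.

## 4 EXAMPLES

### 4.1 BREGMAN LOSSES

Let $\Phi\in C^2(I)$ on an open interval $I$, with $\Phi''>0$ and convex conjugate $\Phi^*$. Take $\ell(y,a)=\Phi^*(a)-ya$ on $\mathbb A=\Phi'(I)$, and let $\mathcal P$ be a convex class whose set of means is $I$. For $\eta=\mathbb E[Y\mid Z]$, the explained risk is $\operatorname{Ent}_\Phi(\eta)=\mathbb E\Phi(\eta)-\Phi(\mathbb E\eta)$.

**Corollary 4.1** (Approximate tensorization). *The inequality*
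$$\operatorname{Ent}_\Phi(\eta)\le C\sum_j\mathbb E\operatorname{Ent}_\Phi(\eta\mid Z_{-j})$$
*holds with one finite $C$, for all product measures and all $I$-valued $\eta$ with $\eta$ and $\Phi(\eta)$ integrable, if and only if*
$$K=\sup_{x,y\in I,\ 0<p\le1/2}\frac{p\Phi(x)+(1-p)\Phi(y)-\Phi(px+(1-p)y)}{p\log(e/p)\big(\int_y^x\sqrt{\Phi''}\big)^2}<\infty.$$
*For $\Phi''(t)=t^{-\alpha}$ on $(0,\infty)$, and for $\Phi''(t)=\{t(1-t)\}^{-\alpha}$ on $(0,1)$, this holds exactly when $\alpha\le1$.*

Poisson deviance and binary cross-entropy have $\alpha=1$, and Gamma deviance has $\alpha=2$. For binary labels, $K$ depends on the loss only through its Bayes risk $-\Phi$ (Lemma A.1). The exponential loss has Bayes risk $2\sqrt{t(1-t)}$, which gives $\alpha=3/2$. Every $\alpha<0$ tensorizes up to a constant, although $1/\Phi''$ is not concave.

### 4.2 LOCATION LOSSES

**Corollary 4.2** (Condition number). *Let $\ell(y,a)=\psi(y-a)$, where $\psi\in C^2(\mathbb R)$ is strictly convex with minimum $\psi(0)=0$. Let $\mathcal P$ consist of all finitely supported laws on $\mathbb R$. Then, allowing the value $\infty$,*
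$$C^{\rm FDFI}\asymp C^{\rm LOCO}\asymp K\asymp\frac{\sup\psi''}{\inf\psi''}.$$

The pseudo-Huber and log-cosh losses thus have no guarantee over this class. Both satisfy the convexity and smoothness assumption of Chen et al. (2026).

### 4.3 A LOG-LINEAR MODEL

Chen et al. (2026) identify non-smooth predictors as a limitation of FDFI. The limitation found here also affects analytic predictors. Take $X=Z\sim\mathcal N_d(0,I)$, $\eta=\exp(\sum_jZ_j)$, and the Tweedie loss with $\Phi(t)=-4\sqrt t$. Gaussian moments give
$$S=4(e^{d/4}-e^{d/8}),\qquad \phi_j^{\rm FDFI}=(\sqrt e-1)e^{d/8}.$$
The share of the signal reported by FDFI has order $de^{-d/8}$. It is below $2\%$ at $d=50$.

## 5 CONCLUSION

Under Assumption A1, the constant (1) determines how far the $\ell_2$ guarantee for disentangled importance extends to other losses. The results concern population scores of Bayes predictors under exact latent independence, and we have not optimized the universal constants. The proofs use the order of the real line, so vector-valued predictions, including general multiclass losses, remain open.

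# Appendix

**Organization.** Appendix A studies mixtures of two laws. Appendix B proves the upper bounds, Appendix C the lower bounds, and Appendix D the corollaries. Assumption A1 holds throughout.

**Notation and standard tools.** We write $\mathbb E[V;\Omega]=\mathbb E[V\mathbb 1_\Omega]$. We use the Efron–Stein inequality $\mathbb V(F)\le\sum_j\mathbb E\,\mathbb V(F\mid Z_{-j})$. We also use Hardy's inequality $\int_a^b u(s)^2(s-a)^{-2}ds\le4\int_a^bu'^2$ for absolutely continuous $u$ with $u(a)=0$.

## A MIXTURES OF TWO LAWS

### A.1 BASIC IDENTITIES

For $P,Q\in\mathcal P$ and $s\in[0,1]$, put
$$P_s=(1-s)Q+sP,\qquad a_s=a_{P_s},\qquad g(s)=R_Q(a_s)-R_P(a_s).$$
The integral formulas below are the classical representation of binary proper losses (Schervish, 1989), applied to this segment. Inequality (5) plays the role of the Stroock–Varopoulos inequality.

**Lemma A.1.** *The map $s\mapsto a_s$ is continuous and monotone, and $g$ is continuous and nondecreasing. Moreover,*
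$$\Delta(P_s,P_t)=(t-s)(g(t)-g(s)),\tag{2}$$
$$\rho_P(a_\lambda)=\int_\lambda^1(1-s)\,dg(s),\tag{3}$$
$$J_{p/\lambda}(P_\lambda,Q)=\int_0^\lambda\min\{s(1-p/\lambda),\,p(1-s/\lambda)\}\,dg(s)\qquad(0<p\le\lambda\le1).\tag{4}$$
*There is a nondecreasing $h:\mathbb A_0\to\mathbb R$, whose range is an interval, with $\operatorname{dist}(a,b)=|h(a)-h(b)|$. The function $H(s)=h(a_s)$ satisfies*
$$(H(t)-H(s))^2\le(t-s)(g(t)-g(s)).\tag{5}$$
*Finally, $K\ge1/14$, and $h$ is strictly increasing if $K<\infty$.*

*Proof.* **Part 1: Identities.** The minimizer $a_s$ is unique and lies between $a_Q$ and $a_P$, so it is continuous in $s$. Identity (2) follows from $R_{P_s}-R_{P_t}=(t-s)(R_Q-R_P)$, and it shows that $g$ is nondecreasing. Since $R_Q-R_P$ increases strictly as $a$ moves from $a_Q$ to $a_P$, the path $a_s$ is monotone.

The convex function $s\mapsto-R_{P_s}(a_s)$ has derivative $g$. The left sides of (3) and (4) are a Bregman divergence and a Jensen gap of this function. Integration by parts gives both formulas.

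**Part 2: The scale $h$.** Laws with equal minimizers have $\Delta=0$. Chains can therefore be concatenated, and $\operatorname{dist}$ satisfies the triangle inequality.

If $a<b<c$, any chain from $a$ to $c$ has a link containing a mixture with minimizer $b$. By (2) and Cauchy–Schwarz, inserting this mixture does not lengthen the chain. Hence $\operatorname{dist}(a,c)=\operatorname{dist}(a,b)+\operatorname{dist}(b,c)$, which defines $h$ up to an additive constant.

The one-link chain gives (5). It follows that $H$ is absolutely continuous with $H'^2\le g'$ almost everywhere. In particular, the range of $h$ is an interval.

**Part 3: Positivity.** Suppose $K<\infty$ and $a_P\ne a_Q$. Then $J_{1/2}(P,Q)>0$, so $h(a_P)\ne h(a_Q)$. Choose $s\in(0,1)$ with $H'(s)\ne0$. By (4) on a subsegment and (5),
$$J_{1/2}(P_{s+2\epsilon},P_{s-2\epsilon})\ge\tfrac\epsilon2\{g(s+\epsilon)-g(s-\epsilon)\}\ge\tfrac14\{H(s+\epsilon)-H(s-\epsilon)\}^2.$$
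Letting $\epsilon\to0$ in (1) gives $K\ge1/(8\log(2e))\ge1/14$. $\square$

### A.2 A REFINED TWO-POINT BOUND

The next lemma improves (1) when $P$ has small regret at a prediction near $a_Q$.

**Lemma A.2.** *Suppose $K<\infty$, and fix any additive normalization of $h$. Let $x=|h(a_P)|>0$, $\tau\ge1$, and $|h(a_Q)|\le xe^{-\tau}$. Put*
$$r=x^2+\rho_P\big(h^{-1}(e^{-\tau}h(a_P))\big).$$
*Then, for $0<p\le1/2$ and $N=\log(e/p)$,*
$$J_p(P,Q)/p\lesssim K\{r+N\min(x^2,r/\tau)\}.$$

*Proof.* By (1), $J_p/p\le4KNx^2$. It therefore suffices to prove $J_p/p\lesssim K(r+Nr/\tau)$, and we may assume $\tau>2$. Put $\beta(\lambda)=(H(\lambda)-H(0))^2/\lambda$.

**Part 1: Splitting the segment.** We claim that, for $\lambda\in(0,1]$ and $\mu=\min(2\lambda,1)$,
$$J_p/p\le\int_\lambda^1(1-s)\,dg+7K\beta(\mu)+2KN\beta(\lambda).\tag{6}$$
By (4), $J_p/p\le\int_0^1\min(s/p,1-s)\,dg$. The range $[\lambda,1]$ gives the first term.

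On $[\lambda/2,\lambda]$ we have $1-s\le(4/\mu)\min(s,\mu-s)$. This range contributes at most $(8/\mu)J_{1/2}(P_\mu,Q)\le7K\beta(\mu)$.

For $[0,\lambda/2]$, set $p'=\min(p,\lambda/2)$. There the kernel in (4), with $p'$ in place of $p$, is at least $\frac12\min(s,p')$. This range contributes at most
$$(2/p')J_{p'/\lambda}(P_\lambda,Q)\le2K\log(e\lambda/p')\beta(\lambda)\le2KN\beta(\lambda).$$

**Part 2: Choosing $\lambda$.** Take $\lambda_0$ with $H(\lambda_0)=e^{-\tau}H(1)$, and put $\lambda_1=\max(\lambda_0,2^{-\tau})$. Then $|H(\lambda_0)-H(0)|\le2xe^{-\tau}$, and (3) gives $\int_{\lambda_0}^1(1-s)\,dg\le r$. For $\lambda\ge\lambda_1$,
$$\beta(\lambda)\le\frac{8r}\tau+\frac{2(H(\lambda)-H(\lambda_0))^2}\lambda.\tag{7}$$
If $\lambda\le1/2$, the last term is at most $2(g(1/2)-g(\lambda_0))\le4r$ by (5). If $\lambda\ge1/2$, then $\beta(\lambda)\le8x^2$. Thus $\beta\lesssim r$ on $[\lambda_1,1]$.

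We next find $\lambda\in[\lambda_1,1]$ with $\beta(\lambda)\lesssim r/\tau$. If $\lambda_0\ge2^{-\tau}$, take $\lambda=\lambda_0$. Otherwise, Hardy's inequality gives
$$\int_{2^{-\tau}}^{1/2}\frac{(H(s)-H(\lambda_0))^2}{s}\,\frac{ds}s\le4\int_{\lambda_0}^{1/2}H'^2\le8r.$$
The interval $[2^{-\tau},1/2]$ has $ds/s$-measure at least $\tau/3$, so (7) yields such a $\lambda$. Substitute it into (6) and use $K\ge1/14$. $\square$

### A.3 REGRET AND DISTANCE

**Lemma A.3.** *If $K<\infty$, then $\operatorname{dist}(a_P,a_Q)^2\lesssim\log(2+K)\,\rho_P(a_Q)$.*

*Proof.* Put $L=|H(1)-H(0)|$. For $u\le1/2$, the kernel of $J_u(Q,P)=J_{1-u}(P,Q)$ in (4) is at least $u/4$ on $[1-u,1-u/2]$. By (1) and (5),
$$|H(1-u/2)-H(1-u)|\le L\sqrt{2Ku\log(e/u)}\lesssim L\sqrt K\,u^{1/4}.$$
Sum over $u=\epsilon,\epsilon/2,\dots$, with $\epsilon=c/(2+K)^2$ and $c$ a small universal constant. This gives $|H(1)-H(1-\epsilon)|\le L/2$. Cauchy–Schwarz and (3) now give
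$$\frac{L^2}4\le\int_0^{1-\epsilon}\frac{ds}{1-s}\int_0^1(1-s)H'(s)^2\,ds\le\log(1/\epsilon)\,\rho_P(a_Q).\qquad\square$$

## B UPPER BOUNDS

### B.1 PROOF OF LEMMA 3.4

Let $\Omega$ be an event determined by $Z$ on which $G$ is bounded. Define
$$A_j=\mathbb E[G^2\mid Z_{\le j}],\quad M_j=\mathbb E[G^2\mathbb 1_\Omega\mid Z_{\le j}],\quad B_j=\mathbb E[G_j^2\mid Z_{\le j}],\quad q_j=A_j/A_{j-1}.$$
Then $M_j\le A_j$, the variable $B_j$ depends only on $Z_{<j}$, and $\mathbb E[q_j\mid Z_{<j}]=1$. We bound the finite quantity
$$L:=\mathbb E[G^2\log(G^2/\mathbb EG^2);\Omega]=\sum_j\mathbb E[M_j\log q_j].$$

Put $e_j=\mathbb E(G-G_j)^2$. By the triangle inequality in conditional $L_2$, both $\mathbb E(\sqrt{A_j}-\sqrt{B_j})^2$ and $\mathbb E(\sqrt{A_{j-1}}-\sqrt{B_j})^2$ are at most $e_j$. Hence
$$\mathbb E(\sqrt{A_j}-\sqrt{A_{j-1}})^2\le4e_j,\qquad\mathbb E[A_j;q_j>4]\le16e_j.\tag{8}$$

**Part 1: Large steps.** Write
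$$M_j\log q_j=M_j\log\frac{M_j}{B_j}+M_j\log\frac{A_j}{M_j}+M_j\log\frac{B_j}{A_{j-1}}.$$
Since $\mathbb E[G_j^2\mathbb 1_\Omega\mid Z_{\le j}]\le B_j$, the log-sum inequality bounds the first term by
$$2\mathbb E[G^2\mathbb 1_\Omega\tau_j\mid Z_{\le j}]\le2\mathbb E[G^2\mathbb 1_\Omega\tau_j\mathbb 1_{\{\tau_j\ge1\}}\mid Z_{\le j}]+2A_j.$$
The second term is at most $A_j$. Since $\log t\le1+(\sqrt t-1)^2$, the third is at most $A_j+q_j(\sqrt{B_j}-\sqrt{A_{j-1}})^2$. The last product has expectation at most $e_j$. With (8),
$$\sum_j\mathbb E[M_j\log q_j;q_j>4]\le2\mathbb E[G^2D;\Omega]+65\sum_je_j.\tag{9}$$

**Part 2: Small steps.** Put $\theta_j=\min(q_j,4)-1\in[-1,3]$. Then
$$\mathbb 1_{\{q_j\le4\}}\log q_j\le\theta_j,\qquad\mathbb E[\theta_j\mid Z_{<j}]\le0,\qquad|\theta_j|\le3|\sqrt{q_j}-1|.$$
Apply Young's inequality $ut\le u\log(u/v)-u+ve^t$ with $(u,v,t)=(M_j,M_{j-1},2\theta_j)$. For a universal $c$ we have $e^{2\theta_j}\le1+2\theta_j+c\theta_j^2$, so
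$$2\mathbb E[M_j\theta_j]\le\mathbb E[M_j\log(M_j/M_{j-1})]+c\,\mathbb E[A_{j-1}\theta_j^2].$$
The last expectation is at most $36e_j$ by (8). The entropy terms telescope:
$$\sum_j\mathbb E[M_j\log(M_j/M_{j-1})]=L+M_0\log(A_0/M_0)\le L+\mathbb EG^2.$$

**Part 3: Conclusion.** Add the small steps to (9) and absorb $L/2$. This gives
$$L-4\mathbb E[G^2D;\Omega]\lesssim\mathbb EG^2+\sum_je_j.$$
Take $\Omega=\{\log(G^2/\mathbb EG^2)>4D,\ G\le m\}$ and let $m\to\infty$. $\square$

### B.2 PROOF OF PROPOSITION 3.3

Assume that the right side is finite. Put $F=h(f(Z))$, $F_j=h(f_j)$, and $\mathcal E=\sum_j\mathbb E(F-F_j)^2$. Resampling one coordinate changes $F$ by a square-integrable amount, so telescoping gives $F\in L_2$. Normalize $h$ so that $\mathbb EF=0$. Efron–Stein gives $\sigma^2:=\mathbb EF^2\le\mathcal E$. If $\sigma=0$, then $f$ is constant and $S=0$, so assume $\sigma>0$.

Define
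$$G=\max(|F|,\sigma),\qquad G_j=\max(|F_j|,\sigma),\qquad\tau_0=\log(G/\sigma),$$
$$r(\tau)=G^2+\rho_Z(h^{-1}(e^{-\tau}F)),\qquad\Theta=\tau_0\min\Big\{G^2,\inf_{1\le\tau\le\tau_0}\frac{r(\tau)}\tau\Big\},$$
where an empty infimum is $\infty$. The range of $h$ is an interval containing $\mathbb EF=0$, so $r$ is well defined. It is nondecreasing in $\tau$. Also, $\mathbb EG^2\le2\sigma^2$.

**Part 1: Decomposing the signal into pairs.** We decompose a centered law into centered two-point laws, as in the Skorokhod embedding.

Let $\bar a$ minimize $\mathbb E\rho_Z(a)$. Some fixed convex combination $v$ of the left and right derivatives of $\rho_Z$ at $\bar a$ has $\mathbb Ev=0$. Where $v=0$ we have $\rho_Z(\bar a)=0$, so we may assume $\mathbb Ev_+>0$. Put $\xi=|v|/\mathbb Ev_+$. Then $\mathbb E[\xi;v>0]=\mathbb E[\xi;v<0]=1$.

Primes denote values at an independent copy $Z'$. We have
$$S=\tfrac12\mathbb E[\xi'\rho_Z(\bar a)+\xi\rho_{Z'}(\bar a);\ vv'<0].$$
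On this event $\xi'v+\xi v'=0$, so $\bar a$ minimizes $\xi'\rho_Z+\xi\rho_{Z'}$. With $p=\xi'/(\xi+\xi')$, symmetry gives
$$S\le\mathbb E\big[\xi'J_p(P_Z,P_{Z'})/p;\ vv'<0,\ G\ge G'\big].\tag{10}$$

**Part 2: Bounding each pair.** On the event in (10), put
$$\tau_*=\log(G/G')\in[0,\tau_0],\qquad W=2+\frac{\xi\sigma^2}{G^2}+\frac{G'^2}{\sigma^2\xi'}.$$
We claim that
$$J_p/p\lesssim K(\Theta+G^2W).\tag{11}$$
If $p>1/2$, then (1) with the two laws exchanged gives $J_p/p\le8KG^2$, which suffices. Suppose $p\le1/2$. Using $\log t\le t$,
$$\log(e/p)\le\log(2e\xi/\xi')\le2\tau_*+W.$$
Thus (1) gives $J_p/p\lesssim KG^2(\tau_*+W)$. This proves (11) if $\tau_*<1$ or $\Theta=\tau_0G^2$.

Otherwise, fix $\tau\in[1,\tau_0]$ and set $\tau'=\min(\tau,\tau_*)\ge1$. We have $G=|F|$ and $|F'|\le Ge^{-\tau'}$, so Lemma A.2 gives
$$J_p/p\lesssim K\Big\{\frac{\tau_*}{\tau'}r(\tau')+G^2W\Big\}\le K\Big\{\frac{\tau_0}\tau r(\tau)+G^2W\Big\}.$$
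Taking the infimum over $\tau$ proves (11).

Independence, $\mathbb E\xi=2$, and $\mathbb EG^2\le2\sigma^2$ give $\mathbb E[\xi'G^2W;vv'<0]\le16\sigma^2$. Hence
$$S\lesssim K(\mathbb E\Theta+\mathcal E).\tag{12}$$

**Part 3: Bounding $\mathbb E\Theta$.** Define $\tau_j$ and $D$ as in Lemma 3.4. On $\{\tau_0>4D\}$,
$$\Theta\le G^2(2\tau_0-4D)\le G^2\Big(1+\log\frac{G^2}{\mathbb EG^2}-4D\Big).$$
Since $|G-G_j|\le|F-F_j|$, the lemma gives $\mathbb E[\Theta;\tau_0>4D]\lesssim\mathcal E$.

On $\{\tau_0\le4D\}$, the bounds $\tau_j\le\tau_0$ give
$$\Theta\le4\sum_{j=1}^d\mathbb E[r(\tau_j)\mathbb 1_{\{\tau_j\ge1\}}\mid Z].$$
If $\tau_j\ge1$, then $G=|F|\le2|F-F_j|$. Moreover, $e^{-\tau_j}F=\operatorname{sign}(F)G_j$ lies between $F_j$ and $F$. Therefore $r(\tau_j)\le4(F-F_j)^2+\rho_Z(f_j)$.

Altogether, $\mathbb E\Theta\lesssim\mathcal E+\sum_j\mathbb E\rho_Z(f_j)$. Substituting into (12) proves the proposition. $\square$

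### B.3 UPPER BOUNDS IN THEOREMS 3.1 AND 3.2

For FDFI, apply Proposition 3.3 with $f_j=f(Z^{(j)})$. By exchangeability,
$$\mathbb E\operatorname{dist}(f(Z),f_j)^2\le\mathbb E\Delta(P_Z,P_{Z^{(j)}})=4\phi_j^{\rm FDFI}.\tag{13}$$
For LOCO, take $f_j=f_{-j}(Z_{-j})$. This prediction lies in the interval $\mathbb A_0$, because outside it all regrets have slopes of the same strict sign. Lemma A.3 bounds the distance term by a constant times $\log(2+K)\phi_j^{\rm LOCO}$. $\square$

## C LOWER BOUNDS

### C.1 LOWER BOUNDS IN THEOREMS 3.1 AND 3.2

The construction adapts the tail test functions used for one-dimensional log-Sobolev inequalities (Bobkov & Götze, 1999).

**Part 1: The model.** Fix $P,Q\in\mathcal P$, $p\in(0,1/2]$, and $L>\operatorname{dist}(a_P,a_Q)$. Choose a chain from $Q$ to $P$ whose link lengths $L_i=\sqrt{\Delta(P^{i-1},P^i)}$ sum to less than $L$. Choose $w_i>0$ with $\sum_iw_i=1$ and $w_i\ge L_i/L$, so that $\sum_iL_i^2/w_i\le L^2$. Let $t\ge0$ be the upper $p$-quantile of $\mathcal N(0,1)$, and set
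$$m_i=\Big\lfloor\frac{w_i\sqrt d}{2(1+t)}\Big\rfloor,\qquad b_+=\Big\lceil\frac{d+t\sqrt d}2\Big\rceil,\qquad b_-=b_+-\sum_im_i.$$

For $Z\sim\mathcal N_d(0,I)$, let $B=\#\{j:Z_j>0\}$. Assign the law $Q$ when $B\le b_-$ and $P$ when $B\ge b_+$. In between, follow the chain, dividing link $i$ into $m_i$ equal mixture steps. Let $\Delta_b$ be the value of $\Delta$ between levels $b$ and $b+1$. By (2), as $d\to\infty$,
$$\sum_b\Delta_b=\sum_i\frac{L_i^2}{m_i}\le(1+o(1))\frac{2(1+t)L^2}{\sqrt d}.$$

**Part 2: Total importance.** Counting transitions in (13) gives
$$\sum_j\phi_j^{\rm FDFI}=\tfrac14\sum_b\mathbb P(B=b)(d-b)\Delta_b.$$
Let $\varphi$ be the standard normal density. It is at most $e\varphi(t)$ on $[t-1/(1+t),t]$. The local central limit theorem therefore yields
$$\limsup_{d\to\infty}\sum_j\phi_j^{\rm FDFI}\le\tfrac e2(1+t)\varphi(t)L^2\le2e\,p\log(e/p)L^2.$$
The last step uses the Gaussian tail bounds $\varphi(t)\le(1+t)p$ and $t^2\le2\log(1/p)$.

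**Part 3: Explained risk.** We have $\mathbb P(B\ge b_+)\to p$ and $\liminf\mathbb P(B\le b_-)\ge\mathbb P(\mathcal N(0,1)\le-1)>1/7$. Discarding the intermediate levels gives $\liminf S\ge J_p(P,Q)/7$.

Let $L$ decrease to $\operatorname{dist}(a_P,a_Q)$ and take the supremum over $P,Q,p$. This proves $C^{\rm FDFI}\ge K/(14e)\ge K/39$. Consequently, $C^{\rm LOCO}\ge C^{\rm FDFI}/2\ge K/78$.

To make $P_z$ smooth in $z$, convolve the indicators of the levels with a narrow Gaussian kernel and use them as mixture weights. The Bayes prediction is continuous in these finitely many weights and stays in a compact interval. By bounded convergence, $S$ and the FDFI scores converge to their original values as the bandwidth tends to zero. $\square$

### C.2 SHARPNESS IN THEOREM 3.2

Corollary 4.2 supplies losses with $C^{\rm LOCO}\asymp K\to\infty$. We construct the second family.

For large $n$, put $d=3n$, $\Lambda=1/\mathbb P(\operatorname{Bin}(d,1/2)=2n)$, and $L=\log\Lambda\asymp n$. On $\mathbb A=(0,\infty)$, define
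$$\ell(0,a)=\Lambda a-\log a,\qquad\ell(1,a)=a-\log a,\qquad\ell(2,a)=\Lambda\int_1^a(a-s)\frac{1+\log^2s}{s^2}\,ds.$$
Let $\mathcal P$ contain all laws on $\{0,1,2\}$. The three losses have minimizers $1/\Lambda$, $1$ and $1$, so $\mathbb A_0=[1/\Lambda,1]$.

**Part 1: $K\lesssim\Lambda$.** Every risk has $R_P''(a)\ge a^{-2}$. Hence
$$\Delta(P,Q)\ge(a_P-a_Q)\int_{a_Q}^{a_P}s^{-2}ds\ge\log^2(a_P/a_Q),$$
and so $\operatorname{dist}(a,b)\ge|\log(a/b)|$.

Let $P$ give mass $\lambda$ to label 2, and write $b=a_P$. Stationarity gives $\lambda|\partial_a\ell(2,b)|\le\Lambda$, while $|\partial_a\ell(2,b)|\ge\Lambda|\log b|^3/3$. Thus $\lambda\log^2b\le3$, which implies
$$R_P''(a)\le8\Lambda\{1+\log^2(a/b)\}/a^2.$$
Also, $R_P'\le\Lambda$ on $(0,1]$. Integrating, with $m=|\log(a/b)|$, gives three bounds:

- $\rho_P(a)\lesssim\Lambda m^2$ if $m\le1$;
- $\rho_P(a)\lesssim\Lambda m^3$ if $m>1$ and $a<b$;
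- $\rho_P(a)\le\Lambda a$ if $b\le a\le1$.

Now let $m=|\log(a_P/a_Q)|$. If $a_Q\ge a_P$ or $m\le\log(e/p)$, then $J_p\le p\rho_P(a_Q)\lesssim\Lambda p\log(e/p)m^2$. Otherwise, the prediction $pa_P$ lies between $a_Q$ and $a_P$ and gives
$$J_p\lesssim\Lambda p\log^3(e/p)+\Lambda p\lesssim\Lambda p\log(e/p)m^2.$$
Hence $K\lesssim\Lambda$.

**Part 2: $C^{\rm LOCO}\gtrsim\Lambda\log\Lambda$.** With $B$ as in Appendix C.1, let $Y$ equal $0$, $1$ or $2$ according as $B<2n$, $B=2n$ or $B>2n$. Omitting coordinate $j$ costs nothing unless exactly $2n-1$ other coordinates are positive. In that case, predicting $1/\Lambda$ has conditional expected regret at most $L/2$. Therefore
$$\sum_j\phi_j^{\rm LOCO}\le\tfrac{dL}2\,\mathbb P(\operatorname{Bin}(d-1,1/2)=2n-1)=2nL/\Lambda.$$

On the other hand, $\mathbb P(Y=0)\ge1/2$ and $\mathbb P(Y=2)\ge1/(3\Lambda)$. A constant prediction $a\ge\Lambda^{-1/2}$ has regret at least $\sqrt\Lambda-1-L/2\gtrsim L^3$ on label 0. A prediction $a\le\Lambda^{-1/2}$ has regret at least
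$$\frac\Lambda2\int_{2/\sqrt\Lambda}^1\frac{\log^2s}s\,ds\gtrsim\Lambda L^3$$
on label 2. Thus $S\gtrsim L^3$, and $C^{\rm LOCO}\gtrsim\Lambda L\gtrsim K\log(2+K)$. The upper bound in Theorem 3.2 gives the reverse inequality and forces $K\to\infty$. $\square$

## D PROOFS OF THE COROLLARIES

### D.1 PROOF OF COROLLARY 4.1

Write $w=\Phi''$. For laws with means $x$ and $y$, the quantity $J_p$ is the Jensen gap in the statement, and $\Delta=(x-y)\int_y^xw$. Cauchy–Schwarz gives $\operatorname{dist}\ge|\int_y^x\sqrt w|$, and fine partitions give equality. Since $\phi_j^{\rm LOCO}=\mathbb E\operatorname{Ent}_\Phi(\eta\mid Z_{-j})$, the first claim follows from Theorem 3.2.

For the power families, write $w=V^{-\alpha}$, where $V(t)$ is $t$ or $t(1-t)$. In this subsection, constants may depend on $\alpha$.

*The case $\alpha<1$.* Let $E\subset I$ be the interval between $x$ and $y$, with midpoint $c$. For $|u|<1$, the ratio $V(c+u|E|/2)/V(c)$ lies in $[1-|u|,4]$. Hence $\int_Ew\lesssim|E|w(c)$ and $\int_E\sqrt w\gtrsim|E|\sqrt{w(c)}$. Since $J_p\le p|E|\int_Ew$, we get $K<\infty$.

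*The case $\alpha=1$.* Here $1/w$ is concave. The tensorization theorem quoted in Section 1.2 gives $C^{\rm LOCO}\le1$, so $K\le78$.

*The case $\alpha>1$.* Take $x=1/2$ and $y=p$, and let $p\to0$. The mixture mean is below $2p$, so
$$J_p\ge\int_{2p}^{4p}p(1/2-t)w(t)\,dt\gtrsim p^{2-\alpha}.$$
Meanwhile, $\operatorname{dist}^2\lesssim\max(1,p^{2-\alpha})\log^2(1/p)$. The ratio in (1) diverges. $\square$

### D.2 PROOF OF COROLLARY 4.2

**Part 1: Upper bound.** If $0<m\le\psi''\le M<\infty$, Efron–Stein gives
$$S\le\tfrac M2\mathbb V(f(Z))\le\tfrac M2\sum_j\mathbb E(f(Z)-f_{-j}(Z_{-j}))^2\le\tfrac Mm\sum_j\phi_j^{\rm LOCO}.$$
By Theorem 3.1 and the lower bound in Theorem 3.2, it remains to show that $K<\infty$ implies $\sup\psi''/\inf\psi''\le7K$.

**Part 2: Curvature at the minimizer.** Translation invariance and strict monotonicity make $h$ affine, with some slope $\gamma>0$. Compare $P$ with its translate by $\epsilon$. As $\epsilon\to0$,
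$$\Delta=R_P''(a_P)\epsilon^2+o(\epsilon^2),\qquad J_{1/2}=R_P''(a_P)\epsilon^2/8+o(\epsilon^2).$$
Hence $\gamma^2\le R_P''(a_P)\le7K\gamma^2$. Apply this to the law on two points $v<0<u$ whose minimizer is zero:
$$\gamma^2\le\frac{|\psi'(v)|\psi''(u)+\psi'(u)\psi''(v)}{|\psi'(v)|+\psi'(u)}\le7K\gamma^2.\tag{14}$$

**Part 3: Pointwise curvature.** If $\psi'$ were bounded, $\psi''$ would take arbitrarily small values on both half-lines, contradicting (14). After a reflection, we may assume that $\psi'(u)\to\infty$ as $u\to\infty$.

For large $x$, take point masses $P$ at $2x$ and $Q$ at $0$, with $p=1/\psi(x)$. Considering $a\le x$ and $a\ge x$ separately gives $J_p\ge\min\{1,\psi(-x)/2\}=1$. By (1),
$$\psi(x)\le4K\gamma^2x^2\log(e\psi(x)).$$
So $\psi$ does not grow exponentially, and $\psi''(u)/\psi'(u)\to0$ along some sequence $u\to\infty$. Taking this limit in (14) gives $\gamma^2\le\psi''(v)\le7K\gamma^2$ for all $v<0$.

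In particular, $\psi'$ is also unbounded on the negative half-line. The reflected argument gives the same bounds on the positive half-line, and continuity gives them at zero. $\square$
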